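# How Closely Can an Out-of-Sample Formula Match Retraining?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström formula embeds a new example in time linear in the number $m$ of training examples. One test of its quality is its distance to the embedding obtained by retraining with that example. We determine, up to logarithmic factors, how small this distance can be made by a rule that has limited storage and sees only the similarities of the new example.

For a bounded kernel and a well-separated eigenvalue of order $m$, the Nyström error is generally of order $1/m$. With linear storage and time, we obtain root mean square error $O(m^{-2})$ for positive semi-definite kernels and $O(m^{-3/2})$ for indefinite ones. The corresponding worst-case errors are $O(m^{-3/2})$ and $O(m^{-1})$. None of these four exponents can be improved, even for i.i.d. training data. The matching bounds extend to nearly quadratic storage. For positive semi-definite kernels and examples with bounded Nyström coordinate, they also extend to well-separated leading eigenvalues as small as a multiple of $\log m$.

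## 1 Introduction

Spectral methods such as kernel Principal Component Analysis (PCA), metric Multi-Dimensional Scaling (MDS) and spectral clustering read an embedding from the eigenvectors of a similarity matrix. A new example can be treated in two ways. *Transduction* adds it to the training set and solves the eigenproblem again, which involves the whole matrix. *Induction* applies a stored formula to the similarities between the new example and the old ones.

Bengio et al. (2006) showed that the Nyström formula provides induction for all these methods, including those with indefinite kernels. They stressed its linear cost, and tested it by measuring its distance to the result of transduction. This suggests a question: how small could that distance be for another formula of the same cost, or of any cost between linear and quadratic?

### 1.1 Induction as a Substitute for Transduction

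For bounded kernels and a well-separated eigenvalue of order $m$, the table gives the best error attainable with $tm$ stored numbers, for $1\le t\le m/\log^4m$. The Nyström formula has $t=1$ and error $O(1/m)$.

| Kernel | Largest error over new examples | Root mean square error |
|---|---|---|
| Indefinite | $m^{-1}\,t^{-1/2}$ | $m^{-3/2}\,t^{-1/2}$ |
| Positive semi-definite | $m^{-3/2}\,t^{-3/2}$ | $m^{-2}\,t^{-3/2}$ |

Each entry is attained with $O(tm)$ operations per example (proposition 3). No rule of that size that sees only the new example's similarities can improve it by more than a factor $\log^3m$, whatever its running time (proposition 5). At linear size, the Nyström formula is therefore optimal in just one of the four cells. For kernel PCA, its error can be squared at no change in the order of its cost.

For positive semi-definite kernels we also find the dependence on the eigenvalue. Small eigenvalues are where the gap matters most. In high dimension, out-of-sample PCA scores shrink relative to in-sample ones (Lee, Zou and Wright, 2010), and some ancestry prediction methods recompute or update the decomposition for each new individual for this reason (Zhang, Dey and Lee, 2020).

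The closest earlier algorithms update an eigen-decomposition from a few stored eigenpairs (Mitz, Sharon and Shkolnisky, 2019; Zhang, Dey and Lee, 2020). In our setting, truncation to a fixed number of eigenpairs leaves an error bound of the same order as that of the Nyström formula. Other work has a different target: a fit to a frozen configuration (Trosset and Priebe, 2008), latent positions in a random graph (Levin et al., 2021), or the eigenvectors of a large matrix from sampled columns (Bhattacharjee, Musco and Rutkowski, 2026). We know of no earlier lower bound for reproducing transduction, and of no linear-size rule with error $o(1/m)$ for all bounded kernels.

Several of our tools are borrowed. Section 2 uses the secular equation (Golub, 1973). Section 3 uses entry sampling (Achlioptas and McSherry, 2007), hashing (Charikar, Chen and Farach-Colton, 2002), and the device of computing a main part exactly and sampling the residual, as in (Meyer et al., 2021). The distinction between sketching a quadratic form for each vector and for all vectors is studied in (Andoni et al., 2016).

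### 1.2 Notation

Let $k$ be a symmetric kernel with $|k|\le1$, and let $\tilde K_{ij}=k(x_i,x_j)$. The embedding is computed from $K=H\tilde KH$. Here either $H=I$ (no normalization) or $H=I-\mathbf 1\mathbf 1^T/m$ (the centering of kernel PCA and MDS). Accordingly, $k_m$ denotes $k$ or its version centered on the training set.

Let $\ell=\ell_r>0$ be the $r$-th eigenvalue of $K$, with unit eigenvector $v=v_r$. For a fixed $\gamma\in(0,1/2]$ we assume

$$\|K\|\le \ell/\gamma,\qquad |\ell_j-\ell|\ge\gamma\ell\quad(j\ne r).\tag{1}$$

In sections 2 and 3, constants depend only on $\gamma$, and $\ell$ exceeds a sufficiently large constant. We consider two cases:

- **(P)** $k$ is positive semi-definite.
- **(I)** $k$ may be indefinite, and $\ell\ge\gamma m$.

The Nyström coordinate of $x$ is

$$f(x)=\frac{\sqrt m}{\ell}\sum_{i=1}^m v_{r,i}\,k_m(x,x_i).$$

Its mean square on the training set is 1. We call $x$ *admissible* if $|f(x)|\le2/\gamma$. When $\ell\ge\gamma m$, every $x$ is admissible.

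To define the *retrained coordinate* $T(x)$, build the matrix in the same way from $x_1,\dots,x_m,x$. Take its $r$-th unit eigenvector, signed to have positive inner product with $(v,0)$. Then $T(x)$ is $\sqrt{m+1}$ times its last entry.

A *rule* stores a string at training time. From that string and the numbers $k(x,x_1),\dots,k(x,x_m),k(x,x)$, it outputs $\hat T(x)$. Its *error* is $|\hat T(x)-T(x)|$. A word has $O(\log m)$ bits, and arithmetic operations have unit cost.

For an integer $1\le t\le m$, put

$$S=tm,\qquad \rho=m/\ell\ge1,\qquad \theta=\min(1,\rho/\sqrt S),\qquad \psi=\min(1,\rho/t).$$

The optimal errors will turn out to be

$$\text{(P)}\qquad E_{\max}=\frac{\theta\psi}{\ell},\qquad E_{\rm rms}=\frac{\theta}{\ell}\sqrt{\frac{\psi\rho}{S}},\tag{2}$$

$$\text{(I)}\qquad E_{\max}=\frac1{m\sqrt t},\qquad E_{\rm rms}=\frac1{m\sqrt S}.\tag{3}$$

## 2 Retraining as a Bordered Eigenproblem

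### 2.1 Kernel PCA and MDS

Let $\nu=1$ without normalization, and $\nu=\sqrt{m/(m+1)}$ with centering. Define

$$A=\frac K\ell,\qquad w_i=\frac{\nu\,k_m(x,x_i)}{\ell},\qquad z=\frac{\nu^2k_m(x,x)}{\ell},\qquad A^+=\begin{pmatrix}A&w\\w^T&z\end{pmatrix}.$$

Without normalization, the retrained matrix is $\ell A^+$.

With centering, let the first $m$ columns of $U$ be those of $H$ padded with a zero, and let the last be $\nu(-1/m,\dots,-1/m,1)^T$. Then $UU^T$ is the centering matrix of order $m+1$, $U^TU=H\oplus1$, and the retrained matrix is $\ell\,UA^+U^T$. Thus $U$ carries unit eigenvectors of $A^+$ with non-zero eigenvalue to those of the retrained matrix. It fixes $(v,0)$ and multiplies last entries by $\nu$.

We always have $|z|\le4/\ell$. In case (P), $A^+\succeq0$ gives $ww^T\preceq zA$. In case (I), $\|w\|\le2\sqrt m/\ell$. So in both cases

$$\|w\|^2+|z|\le C/\ell.\tag{4}$$

### 2.2 From Eigenvectors to Quadratic Forms

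Let

$$R=\sum_{i\ne r}\frac{v_iv_i^T}{1-\ell_i/\ell},\qquad q_j=w^TR^jw.$$

**Proposition 1** *There is a function $\Psi_m$ on the box $|f|\le2/\gamma$, $|z|,|q_1|,|q_2|,|q_3|\le1/4$, computable in $O(1)$ operations, such that for admissible $x$*

$$T(x)=\Psi_m(f(x),z,q_1,q_2,q_3)+O\big(1/(m^3\ell)\big).$$

*On this box, $\Psi_m-f/(1-z-q_1)$ and its first derivatives are $O(1/m)$.*

**Proof**

By eq. 4, $A^+$ is a small perturbation of $A\oplus0$. Its $r$-th eigenvalue $1+\delta$ is therefore simple, with $|\delta|\le\gamma/4$. Its eigenvector is a positive multiple of $(v+y,\,h/\sqrt m)$ for some $y\perp v$. Put

$$Q(\delta)=\sum_{i\ne r}\frac{\langle w,v_i\rangle^2}{1+\delta-\ell_i/\ell}.$$

Solve the eigenvector equation for $y$ on $v^\perp$. This gives $\|y\|^2=-h^2Q'(\delta)/m$, and the two remaining equations and the normalization give

$$\delta=\frac{\nu hf}{m},\qquad h=\frac{\nu f}{1+\delta-z-Q(\delta)},\qquad T=\frac{\nu\sqrt{1+1/m}\;h}{\sqrt{1+h^2(1-Q'(\delta))/m}}.\tag{5}$$

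In particular $h=O(1)$ and $\delta=O(1/m)$.

Replace $Q(\delta)$ by $q_1-\delta q_2+\delta^2q_3$. This changes $Q$ and $Q'/m$ by $O(1/(m^3\ell))$. The first two equations now define a map of $h\in[-5/\gamma,5/\gamma]$ into that interval, with Lipschitz constant $O(1/m)$. Define $\Psi_m$ by iterating this map four times from $h=0$ and substituting in the third equation. The iteration error is $O(m^{-4})$, which suffices since $\ell\le m$.

Finally, the resulting expression is smooth jointly in its arguments and in $1/m$, and it equals $f/(1-z-q_1)$ at $1/m=0$. $\square$

**Discussion**

Without normalization, eq. 5 gives

$$T=f\cdot\Big(1+z+q_1+\frac{1-3f^2}{2m}\Big)+O(\ell^{-2}).\tag{6}$$

The Nyström error is $O(1/\ell)$, and this order is attained. For instance, in case (P) with $r=1$ we have $q_1\ge0$. A point with $k(x,x)=1$ and $f(x)=1/2$ then has error at least $1/(2\ell)-O(\ell^{-2})$.

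The quantities $f$, $z$ and $w$ require only linear storage and time. Moreover $q_j=\|w\|^2+w^T(R^j-I)w$. With $u=\sqrt\ell\,w/2$, it remains to estimate three forms

$$u^TBu,\qquad B=\sum_ib_iv_iv_i^T,\qquad |b_i|\le C|\ell_i|/\ell,\qquad\|u\|\le C.\tag{7}$$

The matrix $B$ is known at training time. After clipping the estimates of $q_j$ to $[-1/4,1/4]$, an error $\varepsilon$ in these forms causes an error $O(\varepsilon/\ell)$ in $T$.

## 3 Corrected Formulas for Induction

### 3.1 Landmarks and Sparse Estimators

In case (P), let $\Phi=(A+m^{-2}I)^{1/2}$, and let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $\Phi^2$. Since $uu^T\preceq A$,

$$u=\Phi\phi\ \text{ with }\|\phi\|\le1,\qquad\sum_ia_i\le2\rho,\qquad a_i\le C\min(1,\rho/i).\tag{8}$$

We use the following result of Cohen, Nelson and Woodruff (2016). If $\|Z\|\le1$ and $\|Z\|_F^2\le s$, with $s\ge1$, one can compute in polynomial time a diagonal matrix $D$ with $O(s)$ non-zero entries such that $\|Z^TD^2Z-Z^TZ\|\le1/2$.

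**Proposition 2** *Assume eq. 8. The following objects can be chosen without knowing $u$.*

*(a) For $s>0$, an orthogonal projection $P$ such that $\hat u=\Phi P\phi$ is a fixed linear function of $O(s)$ entries of $u$, and $\|u-\hat u\|^2\le2\rho/s$.*

*(b) For $s\ge1$ and a vector $g$, a random linear combination of $O(s)$ entries of $u$ with mean $\langle g,u\rangle$ and variance at most $4\|g\|^2\rho/s^2$.*

**Proof**

(a) For $s<1$, take $P=0$. Otherwise let $\mu=\rho/s$ and $Z=\Phi(\Phi^2+\mu I)^{-1/2}$, so that $\|Z\|_F^2\le2s$. The cited result gives $\Phi^2\preceq2\Phi D^2\Phi+\mu I$.

Let $\Lambda$ be the support of $D$, whose elements we call landmarks. Let $P$ project on the span of the corresponding rows of $\Phi$. Then $D\Phi(I-P)=0$, so $\|\Phi(I-P)\|^2\le\mu$. Also $\hat u=(\Phi^2)_{\cdot\Lambda}\big((\Phi^2)_{\Lambda\Lambda}\big)^{-1}u_\Lambda$.

(b) Let $e=u-\hat u$. Draw $\lceil s\rceil$ independent indices with probabilities $p_i=g_i^2/(2\|g\|^2)+1/(2m)$, and add the average of the $g_ie_i/p_i$ to $\langle g,\hat u\rangle$. The result is unbiased, with variance at most $2\|g\|^2\|e\|^2/s$. It is linear in the landmark entries and the sampled entries of $u$, so its $O(s)$ coefficients can be collected in advance. $\square$

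### 3.2 Kernel PCA and MDS

**Proposition 3** *Assume eq. 1 and case (P) or (I), with either choice of $H$. For $1\le t\le m$ there are two rules, trainable in polynomial time, that store $O(tm)$ words and use $O(tm)$ operations per example. For every admissible $x$:*

1. *the first, which is deterministic, has error $O(E_{\max})$;*
2. *the second has root mean square error $O(E_{\rm rms})$ over the random choices made in training.*

**Proof**

The remainder in proposition 1 is smaller than both bounds, since $E_{\max}\ge E_{\rm rms}\ge c\,\ell^{-3}m^{-1/2}$. We therefore only need to estimate the form in eq. 7.

*Entry sampling.* For any matrix $B$, draw $(i,j)$ with probability $p_{ij}=B_{ij}^2/(2\|B\|_F^2)+1/(2m^2)$. The average of $S$ independent copies of $B_{ij}u_iu_j/p_{ij}$ has mean $u^TBu$ and variance at most

$$2\|B\|_F^2\|u\|^4/S.\tag{9}$$

*Case (I).* Here $\|B\|_F\le C$, so eq. 9 proves the second claim. For the first, keep the $t$ largest $|b_i|$. The discarded matrix has norm at most $\|B\|_F/\sqrt t$.

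*Case (P) with $\rho\ge\sqrt S$.* Here $\theta=\psi=1$. The estimate 0 proves the first claim. Since $\|B\|_F^2\le C\rho$, eq. 9 proves the second.

From now on we are in case (P) with $\rho<\sqrt S$. Put $i_0=\max(t,\rho)\le\sqrt S$. We must achieve

$$\text{deterministic error }O\Big(\frac{\rho^2}{i_0\sqrt S}\Big),\qquad\text{mean square error }O\Big(\frac{\rho^4}{i_0S^2}\Big).$$

Both rules compute the terms $b_i\langle v_i,u\rangle^2$ with $i\le t$ exactly. For $i>t$, eq. 8 gives $a_i\le C\rho/\max(i,i_0)$.

*The deterministic rule.* Split the remaining indices into the band $(t,i_0]$, numbered $j=0$, and the bands $(2^{j-1}i_0,2^ji_0]$ for $j\ge1$. Let $B_j$ be the part of $B$ in band $j$. Take $\hat u_j$ from proposition 2(a) with $s=S/(4^ji_0)$.

Evaluating $\hat u_j^TB_j\hat u_j$ through the numbers $\langle v_i,\hat u_j\rangle$ costs $O(2^ji_0s)=O(2^{-j}S)$. Its error is

$$|(u-\hat u_j)^TB_j(u+\hat u_j)|\le2\sqrt{2\rho/s}\,\|B_j\Phi\|\le C\,2^j\sqrt{\frac{\rho i_0}{S}}\Big(\frac{\rho}{2^ji_0}\Big)^{3/2}=\frac{C\,2^{-j/2}\rho^2}{i_0\sqrt S}.$$

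Both costs and errors sum to the required bounds.

*The randomized rule, middle indices.* Let $J=\lceil\sqrt S\rceil$. For $t<i\le J$, put

$$\chi_i=\max(1,i/i_0),\qquad s_i=\big\lceil(S/i_0)\,\chi_i^{-5/4}\big\rceil.$$

Then $\sum_is_i=O(S)$. Estimate $\langle v_i,u\rangle^2$ by the product of two independent estimators from proposition 2(b), with $g=v_i$ and $s=s_i$, independently for each $i$. The sum weighted by the $b_i$ is unbiased. Its variance is at most

$$C\sum_ia_i^2\Big(\frac{\rho\,\langle v_i,u\rangle^2}{s_i^2}+\frac{\rho^2}{s_i^4}\Big)\le C\rho\max_i\frac{a_i^3}{s_i^2}+C\rho^3\max_i\frac{a_i}{s_i^4},$$

because $\sum_i\langle v_i,u\rangle^2/a_i\le1$ and $\sum_ia_i\le2\rho$. Substituting $a_i\le C\rho/(i_0\chi_i)$ bounds this by

$$\frac{C\rho^4}{i_0S^2}\max_i\chi_i^{-1/2}+\frac{C\rho^4i_0^3}{S^4}\max_i\chi_i^4\le\frac{C\rho^4}{i_0S^2}.$$

*The randomized rule, last indices.* Let $B_*$ be the part of $B$ with $i>J$. By eq. 8,

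$$\|B_*u\|^2\le C(\rho/J)^3,\qquad\|B_*\|_F^2\le C\rho^2/J.$$

Take $\hat u$ from proposition 2(a) with $s=J$, and let $e=u-\hat u$. Let $\Pi$ be a $J\times m$ matrix with independent columns, each containing a single random sign in a uniformly random row. For any vector $g$, the variable $g^T\Pi^T\Pi e$ has mean $\langle g,e\rangle$ and variance

$$\frac1J\sum_{i\ne j}(g_i^2e_j^2+g_ie_ig_je_j)\le V\|g\|^2,\qquad V=4\rho/J^2.$$

With an independent copy $\Pi'$, estimate $u^TB_*u$ by

$$(\hat u+\Pi^T\Pi e)^TB_*(\hat u+\Pi'^T\Pi'e).$$

This is a quadratic form in $O(J)$ numbers, namely the landmark entries, $\Pi u$ and $\Pi'u$. Its cost is $O(m+J^2)=O(S)$. It is unbiased, with variance at most

$$V\big(\|B_*u\|^2+\|B_*^Tu\|^2\big)+V^2\|B_*\|_F^2\le\frac{C\rho^4}{J^5}\le\frac{C\rho^4}{i_0S^2}.\tag{10}$$

*Word length.* The sampling probabilities and the eigenvalues of $(\Phi^2)_{\Lambda\Lambda}$ are at least $1/(2m^2)$. All stored coefficients are thus bounded by a fixed power of $m$. Rounding them to $O(\log m)$ bits changes the output by $O(m^{-10})$. $\square$

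**Discussion**

A model of linear size has room for only a bounded number of eigenvectors. When $\ell$ is of order $m$, the randomized rule instead stores about $\sqrt m$ increasingly sparse substitutes for them. Positivity makes this possible: it confines the similarities of every possible new example to a known ellipsoid.

### 3.3 Spectral Clustering and Laplacian Eigenmaps

With divisive normalization, a new example also changes the old entries of the matrix. Let $d_x=\frac1m\sum_ik(x,x_i)$, $d_i=d_{x_i}$ and $K_{ij}=k(x_i,x_j)/\sqrt{d_id_j}$. Define $T(x)$ as before, recomputing the normalization on the $m+1$ points.

**Proposition 4** *Assume eq. 1, $\ell\ge\gamma m$, and $d_i\ge\gamma$ for all $i$. There is a randomized rule with $O(m)$ words and operations whose root mean square error is $O(m^{-3/2})$ at every $x$ with $d_x\ge\gamma$. If $k$ is positive semi-definite, the error is $O(m^{-2})$.*

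**Proof**

Put $A=K/\ell$, $w_i=k(x,x_i)/(\ell\sqrt{d_id_x})$, $z=k(x,x)/(\ell d_x)$ and $f=\sqrt m\langle w,v\rangle$. Let

$$Z=\mathrm{diag}\big(k(x,x_i)/d_i\big),\qquad F=(I+Z/m)^{-1/2},\qquad \omega=\big(1+k(x,x)/(md_x)\big)^{-1/2}.$$

The retrained matrix is proportional to $FAF$ bordered by $\omega Fw$ and $\omega^2z$. Up to $O(m^{-2})$, the relevant eigenvalue of $FAF$ is $1-v^TZv/m$, and its eigenvector is $v-R(I+A)Zv/(2m)$.

Write $R(I+A)=I+B$, where $B$ is as in eq. 7. The derivation of eq. 6 applies to this bordered matrix. It changes $z$ and $q_1$ by $O(m^{-2})$, and replaces $f$ by

$$f\cdot\Big(1-\frac{k(x,x)}{2md_x}+\frac{v^TZv}{m}\Big)-\frac{w^TZv}{\sqrt m}-\frac{w^TBZv}{2\sqrt m}+O(m^{-2}).$$

We estimate $q_1$ as before. Only the term containing $B$ is not computable in linear time.

Let $u=\sqrt{\gamma\ell}\,w$. Then $Zv=\sqrt{d_x}\,\Gamma u$ for a diagonal matrix $\Gamma$ known at training time. It is bounded because $|v_{r,i}|=|(Av)_i|\le C/\sqrt m$. The term in question is thus a known $O(1/m)$ multiple of $u^TB\Gamma u$, and eq. 9 proves the first claim.

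For positive semi-definite $k$, eq. 8 holds with a constant $\rho$. For $i\le J=\lceil\sqrt m\rceil$, estimate $\langle v_i,u\rangle$ and $\langle\Gamma v_i,u\rangle$ independently, with $s_i=\lceil m(a_i+i^{-5/4})\rceil$. The total cost is $O(m)$. The variance is at most

$$C\sum_{i\le J}a_i^2\Big(\frac{\langle v_i,u\rangle^2+\langle v_i,\Gamma u\rangle^2}{s_i^2}+\frac1{s_i^4}\Big)\le \frac C{m^2}.$$

For $i>J$, use the hashed estimator with the matrix $B_*\Gamma$, whose norm is $O(1/J)$. The left side of eq. 10 is then $O(J^{-4})=O(m^{-2})$. $\square$

## 4 Lower Bounds for Arbitrary Rules

We now show that proposition 3 cannot be improved beyond logarithmic factors. The examples hide many bits in the similarities among training points. A constant fraction of new points have similarities that do not depend on these bits, but retrained coordinates that do.

**Proposition 5** *There are absolute constants $C_1,c_1>0$ with the following property. Fix a constant $C_0$ and either choice of $H$, and let $m\to\infty$. Let $1\le t\le m/\log^4m$, and consider any rule, possibly randomized, that stores at most $C_0\,tm\log m$ bits. In case (P) let $C_1\log m\le L\le m$, and in case (I) let $L=m$.*

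*Then there are a kernel and a distribution $p$ such that, with probability $1-o(1)$ over an i.i.d. training set and the rule's random choices:*

1. *eq. 1 holds with $r=1$ and $\gamma=1/10$, and $L/10\le\ell\le L$;*
2. *the error is at least $E_{\rm rms}/\log^3m$ on a set of admissible points of $p$-probability at least $c_1$;*
3. *the error is at least $E_{\max}/\log^3m$ at some admissible point.*

*In case (P), the kernel is the dot product on the unit ball of $\mathbb R^m$. In case (I), it is $1-d^2/2$ for a metric $d$.*

**Proof**

We use a small absolute constant $\eta>0$. In steps 2 to 5, the constants $c$ and $C$ do not depend on $\eta$. In this proof $\rho=m/L$, which will differ from $m/\ell$ by a bounded factor.

*Step 1: parameters.* For a large constant $C_2$ depending on $C_0$, put

$$N=C_2\,tm\log m,\qquad m'=\frac m{C_1\log m},\qquad t'=N/m'.$$

For large $m$, both $t'$ and $\rho$ are at most $m'$. Choose integers as follows:

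- if $\rho^2\le N$, let $G=1$, $n_1=\lceil\max(t',\rho)\rceil$ and $n_2=\lceil N/\max(t',\rho)\rceil$;
- if $\rho^2>N$, let $G=\lceil\rho^2/N\rceil$ and $n_1=n_2=\lceil N/\rho\rceil$.

In both cases

$$\log^2m\le n_1\le n_2,\qquad \rho\le Gn_1,\qquad Gn_2\le4m',\qquad N\le Gn_1n_2\le8N.$$

Write $M=m/G$. The hidden data are $G$ sign matrices $\sigma=(\sigma^g)$ of size $n_1\times n_2$, restricted to satisfy $\|\sigma^g\|\le C\sqrt{n_2}$. At least half of all sign arrays qualify. Indeed, a random sign matrix with at most $n$ rows and $n$ columns has norm at most $C\sqrt n$, except with probability $2e^{-n}$ (Vershynin, 2018, theorem 4.4.5).

*Step 2: the distributions.* A point has a uniform group label $g\le G$, and belongs with equal probability to one of three classes:

- a *left* point has a uniform type $a\le n_1$;
- a *right* point has a uniform type $b\le n_2$;
- a *query* point has uniform sign vectors $\xi\in\{\pm1\}^{n_1}$ and $\zeta\in\{\pm1\}^{n_2}$.

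In case (P), put $\alpha=n_1^{-1/2}$ and $\beta=n_2^{-1/2}$. One common coordinate equals $(2\rho)^{-1/2}$ for query points and 0 for the others. Each group also has its own copy of $\mathbb R^{n_1}\oplus\mathbb R^{n_2}\oplus\mathbb R^{n_1}$, in which its left, right and query points have coordinates

$$\sqrt\eta\,(e_a,0,e_a),\qquad\sqrt\eta\,(0,e_b,\alpha\sigma^g_{\cdot b}),\qquad\sqrt\eta\,(\alpha\xi,\beta\zeta,0).$$

All points lie in the unit ball, and the total dimension is at most $m$. Within a group,

$$k(\text{query},\text{left})=\eta\alpha\xi_a,\qquad k(\text{query},\text{right})=\eta\beta\zeta_b,\qquad k(\text{left},\text{right})=\eta\alpha\sigma^g_{ab}.\tag{11}$$

In case (I), we have $\rho=G=1$. Give each point a continuous random tag, so that sampled points are almost surely distinct. Define $k$ by eq. 11 with $\alpha=\beta=1$, and set $k(x,x)=1$. For distinct points of the same class, set $k=1/2$ for query points and $k=0$ otherwise. Then $d=\sqrt{2-2k}$ lies in $[1,2]$ off the diagonal, so it is a metric.

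*Step 3: the training set.* If $C_1$ is large, the following holds with probability $1-o(1)$. In every group, the number of query points and the number of points of each type are within 10% of their means. Moreover, the matrices formed by the vectors $\xi$ and $\zeta$ of the group's query points have norm at most $C\sqrt M$.

This event does not involve $\sigma$. Fix labels for which it holds, and fix the rule's random choices.

Let $\mathbf 1_Q$ indicate the query points of the training set. Their proportion $\pi$ lies in $[0.3,0.37]$. We have

$$\big\|\tilde K-\mathbf 1_Q\mathbf 1_Q^T/(2\rho)\big\|\le C\eta L.\tag{12}$$

In case (I), this follows from the size of the entries. In case (P), the difference is block diagonal. Each block is the Gram matrix of a coordinate matrix of squared norm at most $C\eta M/n_1\le C\eta L$.

Hence $\ell/L$ equals $\pi/2+O(\eta)$ without centering, and $\pi(1-\pi)/2+O(\eta)$ with it. The vector $v$ is within $O(\eta)$ of $\pm H\mathbf 1_Q/\|H\mathbf 1_Q\|$, and

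$$\|A-vv^T\|\le C\eta.\tag{13}$$

This proves the first assertion.

A new query point in group $g$ has similarity vector $\mathbf 1_Q/(2\rho)+y$, where $y=Y_1\xi+Y_2\zeta$. The matrices $Y_1,Y_2$ are supported on the rows of that group and do not depend on $\sigma$. They satisfy

$$\|Y_1\|\le C\eta\alpha\sqrt{M/n_1},\qquad\|Y_2\|\le C\eta\beta\sqrt{M/n_2},\qquad\|y\|\le C\eta\alpha\sqrt M.\tag{14}$$

Consequently

$$w=w_0+\nu Hy/\ell,\qquad f=f_0+\sqrt m\,\langle y,v\rangle/\ell,$$

where $w_0$ and $f_0$ do not depend on the query point. By eq. 12, $|f_0|$ equals $\pi^{-1/2}+O(\eta)$ without centering, and $\sqrt{(1-\pi)/\pi}+O(\eta)$ with it. So $1.2\le|f_0|\le2$.

Call the query point *regular* if $|f-f_0|\le0.1$. In case (I), all query points are regular, since $\|y\|\le\eta\sqrt m$. In case (P), averaging over $g,\xi,\zeta$ and using the disjoint supports of the groups gives

$$\mathbb E(f-f_0)^2\le\frac m{\ell^2}\cdot\frac{C\eta^2M}{Gn_1^2}\le\frac{C\eta^2\rho^2}{(Gn_1)^2}\le C\eta^2.$$

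Thus all but a fraction $C\eta^2$ of query points are regular.

*Step 4: comparing two hidden arrays.* The *summary* of $\sigma$ consists of $\ell$, $v$, $\tilde K\mathbf 1$ and $R^jw_0$ for $0\le j\le3$, with entries rounded to multiples of $m^{-20}$. It has $O(m\log m)$ bits.

Suppose $\sigma$ and $\sigma'$ have the same summary but differ in at least a quarter of their positions. Primes refer to $\sigma'$, and $\approx$ means equality up to $O(m^{-10})$. Let $\Delta=\tilde K-\tilde K'$. The bounds on $\|\sigma^g\|$ and on the type counts give

$$\|\Delta\|\le\Delta_0:=C\eta\alpha M/\sqrt{n_1}.$$

Indeed, a left–right block has norm at most $C\eta\alpha\sqrt{n_2}\,M/\sqrt{n_1n_2}$. In case (P), a right–right block has norm at most $C\eta M/n_1$. All other blocks vanish.

The common summary gives $H\Delta H\approx\Delta$. At every query point it also gives $f\approx f'$, $z\approx z'$ and

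$$q_j-q_j'\approx\nu^2\,y^TH(R^j-R'^j)Hy/\ell^2.$$

Now $R=(I-A+vv^T)^{-1}-vv^T$. The resolvent identity and eq. 13 show that $D=\ell H(R-R')H$ satisfies

$$\|D-\Delta\|\le C\eta\Delta_0,\qquad\text{and that}\qquad\|R^j-R'^j\|\le C\Delta_0/\ell\quad(j\le3).$$

Define

$$\kappa=\frac{\eta^3\alpha^2\beta M^2}{n_1n_2},\qquad\Omega=\frac{\kappa\sqrt{n_1n_2}}{L^3}\ge\frac{\eta^3}{L^3\sqrt m}.$$

For $j=2,3$, eq. 14 gives

$$\frac{|q_j-q_j'|}m\le\frac{C\Delta_0\,\eta^2\alpha^2M}{mL^3}\le\frac{C\alpha\sqrt{n_2}}{\beta m}\,\Omega\le\frac{Cn_2}m\,\Omega=o(\Omega).$$

The remainder in proposition 1 is also $o(\Omega)$. A regular point is admissible for both arrays. At such a point, $\partial\Psi_m/\partial q_1$ has constant sign and magnitude at least $1/3$, while the derivatives in $q_2$ and $q_3$ are $O(1/m)$. Therefore

$$|T-T'|\ge c\,|y^TDy|/L^3-o(\Omega)\qquad\text{at regular points.}\tag{15}$$

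*Step 5: the retrained coordinates are far apart.* In at least one eighth of the groups, $\sigma^g$ and $\sigma'^g$ differ in at least one eighth of their positions. Take such a group and put $W=Y_1^TDY_2$. The part of $y^TDy$ that is bilinear in $\xi$ and $\zeta$ is $2\xi^TW\zeta$.

If $N_a$ and $N_b$ are the counts of left type $a$ and right type $b$, then

$$(Y_1^T\Delta Y_2)_{ab}=\eta^3\alpha^2\beta\,N_aN_b\,(\sigma^g-\sigma'^g)_{ab}.$$

This has magnitude at least $0.18\kappa$ wherever the signs differ. By eq. 14,

$$\|W\|\le C\kappa\sqrt{n_2},\qquad\|W-Y_1^T\Delta Y_2\|\le C\eta\kappa\sqrt{n_2}.$$

The last matrix has $n_1$ rows, so its Frobenius norm is at most $C\eta\kappa\sqrt{n_1n_2}$. For small $\eta$, it follows that

$$\text{at least }n_1n_2/16\text{ entries of }W\text{ have magnitude at least }\kappa/12.\tag{16}$$

For random signs, $X=y^TDy$ is a polynomial of degree two, with $\mathbb EX^2\ge4\|W\|_F^2\ge c\kappa^2n_1n_2$. Bonami's inequality gives $\mathbb EX^4\le81(\mathbb EX^2)^2$ (O'Donnell, 2014, chapter 9). By the Paley–Zygmund inequality, $X^2\ge\mathbb EX^2/2$ with probability at least $1/324$.

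Choose $\eta$ so small that removing the irregular points loses at most half of the resulting probability. By eq. 15, for an absolute constant $c_1>0$,

$$|T-T'|\ge c\,\Omega\quad\text{on regular query points of total probability at least }2c_1.\tag{17}$$

Next we find $\xi,\zeta$ with $|\xi^TW\zeta|\ge c\kappa\sqrt{n_1}\,n_2$ such that both points $(\xi,\pm\zeta)$ are regular.

In case (I), Khintchine's inequality and eq. 16 give

$$\mathbb E\|W^T\xi\|_1\ge c\sum_b\|W_{\cdot b}\|_2\ge\frac c{\sqrt{n_1}}\sum_{a,b}|W_{ab}|\ge c\kappa\sqrt{n_1}\,n_2.$$

Take $\xi$ attaining at least the mean, and let $\zeta$ be the signs of $W^T\xi$.

In case (P), any real vectors with $\|\xi\|^2=n_1$ and $\|\zeta\|^2=n_2$ define a point of the unit ball to which eqs. 14 and 15 apply. Restrict to $\xi\perp Y_1^Tv$ and $\zeta\perp Y_2^Tv$, so that $f=f_0$. The two projections change $W$ by at most $2\|W\|=o(\kappa\sqrt{n_1n_2})$ in Frobenius norm. The projected matrix has rank at most $n_1$, so by eq. 16 its norm is at least $c\kappa\sqrt{n_2}$. Take its leading singular vectors, suitably scaled.

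In both cases, the values of $y^TDy$ at $(\xi,\zeta)$ and $(\xi,-\zeta)$ differ by $4\xi^TW\zeta$. Hence

$$|T-T'|\ge c\,\Omega\sqrt{n_2}\quad\text{at some regular query point.}\tag{18}$$

*Step 6: counting.* With $c$ as in eqs. 17 and 18, call $\sigma$ *easy* if either of the following holds:

- the admissible points with error at least $c\Omega/2$ have probability less than $c_1$;
- the error is less than $c\Omega\sqrt{n_2}/2$ at every admissible point.

Two arrays that lead to the same stored string give identical predictions at query points, because the similarities of these points do not depend on $\sigma$. Suppose they also have the same summary and are easy in the same sense. Then eqs. 17 and 18 force them to differ in fewer than a quarter of their $N'=Gn_1n_2$ positions.

For large $C_2$, the string, the summary and the sense together take at most $N'/20$ bits. A Hamming ball of radius $N'/4$ has at most $2^{0.82N'}$ elements. So at most $2^{0.87N'}$ arrays are easy, out of at least $2^{N'-1}$. Averaging over the labels and the rule's random choices, some fixed $\sigma$ is easy with probability $o(1)$.

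It remains to evaluate $\Omega$. In case (I),

$$\Omega\asymp\frac1{m\sqrt N},\qquad\Omega\sqrt{n_2}\asymp\frac1{m\sqrt{t'}}.$$

In case (P) with $\rho^2\le N$,

$$\Omega\asymp\frac{\rho^2}{LN\sqrt{\max(t',\rho)}},\qquad\Omega\sqrt{n_2}\asymp\frac{\rho^2}{L\sqrt N\max(t',\rho)}.$$

In case (P) with $\rho^2>N$, we have $\Omega\asymp\sqrt{\rho/N}/L$ and $\Omega\sqrt{n_2}\asymp1/L$.

These are eqs. 2 and 3 with $S$ replaced by $N\asymp S\log m$, and $t$ by $t'\asymp t\log^2m$. The replacement loses a factor $O(\log^{5/2}m)$. $\square$

**Discussion**

With centering, the hard instances are instances of ordinary PCA and of metric MDS. The proof places no restriction on the computation used in training or in prediction.

For positive semi-definite kernels and linear storage, eq. 2 becomes

$$E_{\max}=\frac1\ell\min\Big(1,\frac{\sqrt m}\ell\Big),\qquad E_{\rm rms}=\frac{E_{\max}}{\sqrt\ell}.$$

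There is thus a transition at $\ell=\sqrt m$. Below it, the Nyström formula has the best possible worst-case error, up to logarithms. Above it, a deterministic correction gains a factor $\ell/\sqrt m$. On either side, randomization gains a further factor $\sqrt\ell$.

When $\ell$ is only a power of $\log m$, $E_{\rm rms}$ is $t^{-1/2}$ up to logarithms. In that regime, no model of size $m^{1+o(1)}$ can guarantee an error that decreases as a power of $m$.

## 5 Conclusion

We have measured the cost of replacing transduction by induction. For bounded kernels and well-separated eigenvalues of order $m$, a randomized formula with the same order of cost as the Nyström formula reduces the error bound by a factor $\sqrt m$. For positive semi-definite kernels, the factor is $m$. For kernel PCA and MDS, no rule of that size using only the new example's similarities can guarantee more, apart from logarithmic factors.

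These results concern fidelity to retraining. Both the Nyström and the retrained coordinates carry the sampling error of the training set, and we do not claim faster convergence to the population eigenfunctions. Three questions remain open:

1. Proposition 4 has no matching lower bound. Does divisive normalization lead to the same trade-off as centering?
2. In Isomap and Locally Linear Embedding, a new example changes the neighborhood graph, so section 2 does not apply. What storage do these methods require?
3. Proposition 5 bounds storage. Does a similar bound hold for running time when a rule may consult the entire training matrix?
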